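# Hiring with an Optimizing Screener: When Can a Shortlist Constraint Backfire?

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of diverse shortlists usually assume that the screener scores applicants one at a time and keeps the best. A screener that anticipates the hiring manager can do better by choosing the shortlist as a whole, and it may meet a diversity requirement with candidates who will not be hired. We ask whether the requirement can then *lower* the number of women hired. We assume that gender is independent of all other applicant characteristics and that a gender-blind manager fills a fixed number of positions. Under a floor ("at least $\ell$ women"), the number of women hired stochastically dominates the number hired without a constraint. This holds for every pool size, score distribution and gender-blind screening objective, and the proof uses exterior algebra. Exact parity ("exactly half women") has no such guarantee. Suppose each applicant is independently female with probability $p<1/2$. Parity never backfires on shortlists of two, but for every larger even size we construct pools in which a quality-maximizing screener makes it backfire. The loss in women's expected share of hires is at most $p^2/(1-p)$, and its worst case over all shortlist sizes is $(1+o(1))p^2$ as $p\to0$.

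## 1 Introduction

Many employers regulate who is interviewed and leave the final decision to a manager. Some set a minimum number of underrepresented interviewees, as the Rooney Rule does. Others ask for a balanced slate. When an algorithm builds the shortlist, either policy becomes a constraint in an optimization problem.

Parasurama and Ipeirotis (2023) study the balanced slate in a two-stage model with equally qualified men and women and an unbiased manager. Their screener shortlists the highest-scoring applicants of each gender, a procedure we call *rank-and-cut*. They find that parity does less for diversity as the screener's and the manager's scores become more correlated, and does nothing when the scores coincide. They recommend designing the screener around the manager, so that it complements her judgment.

Taken to its conclusion, that advice gives a screener which, among all permitted shortlists, picks the one with the best expected hire. Such a screener need not rank-and-cut. It may drop an applicant whom the manager would overrate, or surround its favorite with weak rivals. A constraint can then change the entire shortlist, and it can cost a woman a job that she would otherwise have received. This raises a question: *is "no effect" still the worst case, or can the constraint reduce female hiring even though nobody is biased?*

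We make two contributions, both for identically distributed groups, a gender-blind manager and a fixed number of hires.

First, floors never backfire, whatever gender-blind objective the screener maximizes. For every $j$, a floor weakly raises the probability of hiring at least $j$ women (Proposition 1). The guarantee extends to several independent attributes and their intersections (Proposition 2). It can be tight: in a Gaussian model where interviews add no information about quality, an optimizing screener erases the entire benefit in large pools (Proposition 3).

Second, exact parity can backfire, by a limited amount. With independently drawn genders and a female proportion $p<1/2$, it is safe for shortlists of two and for no larger even size. The worst loss over all sizes is asymptotically $p^2$ as $p\to0$ (Propositions 4 and 5). We do not determine the exact worst loss at a fixed $p$.

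Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the results, and Section 5 draws out their implications. The remaining proofs are in Appendix A.

## 2 Related Work

The closest work is Parasurama and Ipeirotis (2023), who solve the two-candidate shortlist under a mixture dependency and simulate larger cases. Parasurama and Ipeirotis (2025) treat Gaussian scores with gender-specific thresholds, and Parasurama and Ipeirotis (2026) study when agreement between the stages makes screening harmful to quality. The analytical results in all three concern screeners that cut on an individual score. Our guarantees need neither that restriction nor a parametric distribution. Kleinberg and Raghu (2018) study the gap between individual scores and the best set in team selection.

Kleinberg and Raghavan (2018) analyze the Rooney Rule with a biased evaluator. Fershtman and Pavan (2021) show that soft affirmative action can backfire in sequential search when minority candidates are harder to evaluate. In our model the groups differ only in size. In school choice, Kojima (2012) shows that majority quotas can hurt minority students, and Hafalir et al. (2013) propose minority reserves instead. Their mechanism is a chain of rejections across schools, while we have a single employer. Smirnov et al. (2020) show that a quota on one attribute can harm a subgroup when attributes are correlated. Proposition 2 is a positive counterpart for independent attributes.

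Our main tool comes from extremal combinatorics. The use of exterior algebra with subspaces in general position is due to Lovász (1977). Frankl (1982) and Kalai (1984) used such methods to determine the weak saturation number of complete hypergraphs, and Alon (1985) gave a multipartite version. Pikhurko (2001) and Balogh et al. (2012) prove related counting bounds. We claim no novelty for this technique. What we add is that optimization under a floor has the exchange structure the technique needs, and the hiring guarantees that follow.

## 3 Model

A firm has applicants $[n]=\{1,\dots,n\}$ and $n_h\ge1$ vacancies. The *state* $\omega$ collects everything except gender: resumes, true qualities $Q_i$, screening scores $Q_i^S$, the manager's scores $Q_i^H$, and any random seeds. Its distribution is arbitrary.

Let $F\subseteq[n]$ be the set of women. We assume that $F$ is independent of $\omega$ and uniformly distributed given its size $n_f$. There are two leading cases:

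- Under **fixed counts**, $n_f=pn$, as in Parasurama and Ipeirotis (2023).
- Under **independent genders**, each applicant is female with probability $p$, independently of the others.

We write $q=1-p$. In statements about parity, $0<p<1/2$.

### 3.1 The Hiring Manager

From a shortlist $T$ of size $n_s$, the manager hires a set $W(T)\subseteq T$ of exactly $n_h$ people. The map $W$ may depend on $\omega$ in any way, but it does not depend on $F$. Hiring the $n_h$ highest values of $Q^H$ is one example. Committee votes and multi-round interviews are others.

### 3.2 The Screener

The screener chooses the $n_s$-set $T(F)$ that maximizes $U(T,|T\cap F|)$. The function $U$ may depend on $\omega$ and takes values in a totally ordered set. Ties are broken by a priority order on shortlists that does not depend on $F$.

Let $V(T)$ be any gender-blind objective. Comparing pairs lexicographically, we obtain the following policies.

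| Policy | $U(T,c)$ |
|---|---|
| No constraint | $V(T)$ |
| Floor of $\ell$ women | $(\min\{c,\ell\},\,V(T))$ |
| Diversity bonus | $V(T)+b(c)$, with $b$ nondecreasing |
| Parity, with $n_s=2k$ | $(-\lvert c-k\rvert,\,V(T))$ |

If the pool makes a constraint infeasible, the screener comes as close to it as possible. We call a policy **monotone** if $U(T,c)$ is nondecreasing in $c$ for every $T$. The first three policies are monotone, and parity is not.

Rank-and-cut is the case $V(T)=\sum_{i\in T}Q_i^S$. The **quality-maximizing** screener uses
$$V(T)=E\Big[\sum_{i\in W(T)}Q_i\ \Big|\ \text{resumes}\Big].$$

We write $W_F=W(T(F))$ for the set hired, $N(F)=|F\cap W_F|$ for the number of women hired, and $\rho=E[N]/n_h$ for the *female share*. A policy **backfires** if $\rho<p$.

To bound $\rho$ it suffices to treat $n_h=1$. Indeed, $\rho$ is the probability that a uniformly chosen hire is female, and that choice can be made part of $\omega$.

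## 4 Theoretical Results

We start with the unconstrained benchmark, then turn to floors, and finally to parity.

### 4.1 No Constraint – A Baseline

Let $N_0$ be hypergeometric:
$$Pr(N_0=j)=\binom{n_h}{j}\binom{n-n_h}{n_f-j}\Big/\binom{n}{n_f}.$$

**Lemma 1.** *Without a constraint, and given $\omega$ and $n_f$, the number of women hired is distributed as $N_0$.*

*Proof.* The hired set is determined by $\omega$, and $F$ is uniform. □

For rank-and-cut followed by a manager who hires her top scorers, it is easy to see that a floor helps. It replaces some shortlisted men with women and changes nothing else. This argument fails for general objectives.

**Example 1.** Take independent genders, $n_s=3$, $n_h=1$ and $n\to\infty$. The manager ranks applicant $v$ first and applicants $x,y$ last. The screener's favorite lists are $\{x,y,j\}$ for $j\notin\{v,x,y\}$, in some order. The lists containing $v$ come next.

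Under a floor of one, the first woman $j$ is hired if $x$ and $y$ are both men. Otherwise the first list is used. Under a floor of two, the first woman $j$ is hired if exactly one of $x,y$ is female. If both are men then $v$ is hired, and if both are women the first list is used. The two shares are
$$q^2+(1-q^2)p\qquad\text{and}\qquad 2pq+(1-2pq)p.$$
At $p=0.1$, *raising* the floor cuts the share from $0.829$ to $0.262$. Moreover, if $v,x,y$ are men and the first $j$ is a woman, the unconstrained firm hires her, while the floor of two leads to a male hire.

So a guarantee cannot be proved pool by pool, or by raising the floor one seat at a time.

### 4.2 Floors Never Backfire

Fix $\omega$ and $n_f$. Call $F'$ an **upgrade** of $F$ if it is obtained by replacing $r\ge1$ members of $F\setminus W_F$ with $r$ members of $W_F\setminus F$. In words, some women who were not hired exchange gender labels with men who were.

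**Lemma 2.** *Under a monotone policy, the $n_f$-subsets of $[n]$ can be ordered so that every upgrade of $F$ comes after $F$.*

*Proof.* Sort the sets in increasing lexicographic order of
$$\big(U(T(F),|T(F)\cap F|),\ \text{priority of }T(F),\ N(F)\big),$$
breaking remaining ties arbitrarily. Let $F'$ be an upgrade of $F$, and put $T=T(F)$. The new members of $F'$ lie in $W_F\subseteq T$, so $|T\cap F'|\ge|T\cap F|$. By monotonicity, $T$ is worth at least as much under $F'$ as under $F$.

Since $T(F')$ is optimal under $F'$, the pair formed by the first two coordinates is at least as large for $F'$ as for $F$. If the pairs are equal, then $T(F')=T$. In that case the same people are hired, and $N(F')>N(F)$. □

We now attach a vector to each $F$. Recall that for any basis $b_1,\dots,b_n$ of $\mathbb R^n$, the products $b_G=\bigwedge_{i\in G}b_i$ with $|G|=n_f$ form a basis of $\bigwedge^{n_f}\mathbb R^n$. The product is multilinear and vanishes if a factor repeats. We take factors in increasing order of index, and write $e_1,\dots,e_n$ for the standard basis.

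**Lemma 3.** *There are a basis $b_1,\dots,b_n$ of $\mathbb R^n$ and vectors $\phi_F\in\bigwedge^{n_f}\mathbb R^n$ such that, for every $n_f$-set $F$:*

*(a) $\phi_F-e_F$ is a linear combination of the $e_{F'}$ with $F'$ an upgrade of $F$;*

*(b) $\phi_F$ is a linear combination of the $b_G$ with $|G\cap[n_h]|\le N(F)$.*

*Proof.* Let $Z$ be the kernel of the Vandermonde matrix $(i^{\,r})$, with rows $0\le r<n_h$ and columns $i\in[n]$. Any $n_h$ of its columns are independent. Hence, for every $n_h$-set $W$,
$$\mathbb R^n=Z\oplus\operatorname{span}\{e_w:w\in W\}.\tag{4.1}$$
Choose the basis so that $b_{n_h+1},\dots,b_n$ span $Z$.

Fix $F$. For $i\in F\cap W_F$, set $x_i=e_i$. For $i\in F\setminus W_F$, use (4.1) to choose $x_i\in Z$ with $x_i-e_i\in\operatorname{span}\{e_w:w\in W_F\}$. Define $\phi_F=\bigwedge_{i\in F}x_i$.

Expand this product in the standard basis. One term is $e_F$. Every other term replaces some indices in $F\setminus W_F$ with indices in $W_F$, and it vanishes unless the new indices are distinct and outside $F$. This proves (a).

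Now expand it in the basis $b$. The $n_f-N(F)$ factors indexed by $F\setminus W_F$ lie in $Z$, so they contribute only indices above $n_h$. This proves (b). □

**Proposition 1.** *Under any monotone policy, for every $\omega$, $n_f$ and $j$,*
$$Pr(N\ge j\mid\omega,n_f)\ \ge\ Pr(N_0\ge j).$$
*In particular, floors and diversity bonuses give $\rho\ge p$, under fixed counts and under independent genders.*

*Proof.* By Lemmas 2 and 3(a), the matrix expressing the $\phi_F$ in the basis $(e_F)$ is triangular with ones on the diagonal. The $\phi_F$ are therefore linearly independent. By Lemma 3(b), those with $N(F)<j$ lie in the span of the $b_G$ with $|G\cap[n_h]|<j$. Comparing dimensions gives
$$\#\{F:N(F)<j\}\ \le\ \#\{G:|G\cap[n_h]|<j\}=\sum_{i<j}\binom{n_h}{i}\binom{n-n_h}{n_f-i}.$$
Divide by $\binom n{n_f}$ and take complements. □

The proof never uses the size of the shortlist. The result thus also holds if the screener may add interviews, or if some shortlists are ruled out for reasons unrelated to gender.

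**Remark.** Proposition 1 contains the Frankl–Kalai weak saturation theorem, which explains the appearance of algebra. Suppose new edges $F_1,\dots,F_M$ are added in turn to an $m$-uniform hypergraph on $[n]$, and each $F_i$ completes a clique on a set $T_i\supset F_i$ of size $m+h$. Let the screener prefer $T_1,T_2,\dots$ in that order, let $W(T_i)=T_i\setminus F_i$, and set $\ell=n_f=m$. No earlier $T_j$ contains $F_i$, because $T_j$ was already complete. So $T(F_i)=T_i$ and $N(F_i)=0$. Proposition 1 gives $M\le\binom{n-h}{m}$, which is their bound.

### 4.3 Several Protected Attributes

Now let $F_1,\dots,F_d$ be groups, which may overlap. Assume that they and $\omega$ are mutually independent and that each group is uniform given its size. The screener maximizes $U(T,c_1,\dots,c_d)$, where $c_t=|T\cap F_t|$ and $U$ is nondecreasing in each count. Simultaneous floors are the case $U=(-\sum_t\max\{\ell_t-c_t,0\},\,V(T))$.

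**Proposition 2.** *With independent groups as above, let $N_t$ be the number hired from $F_t$. For every coordinatewise nondecreasing function $g$, the expectation $E[g(N_1,\dots,N_d)]$ is at least its value without a constraint.*

*Proof.* Fix $\omega$ and the group sizes. For $\mathbf F=(F_1,\dots,F_d)$, apply the construction of Lemma 3 to each $F_t$, using the common hired set $W_{\mathbf F}$. Let $\phi_{\mathbf F}$ be the tensor product of the resulting vectors. It equals $e_{F_1}\otimes\dots\otimes e_{F_d}$ plus terms in which at least one group is upgraded and the rest are unchanged. The proof of Lemma 2, with $\sum_tN_t$ as the third coordinate, places all these terms later. So the $\phi_{\mathbf F}$ are independent.

Let $D$ be a downward-closed set of count vectors. If the counts of $\mathbf F$ lie in $D$, then $\phi_{\mathbf F}$ is in the span of those $b_{G_1}\otimes\dots\otimes b_{G_d}$ with $(|G_t\cap[n_h]|)_t\in D$. Comparing dimensions, $D$ is no more likely than it is without a constraint. Finally, $g$ is a constant minus a nonnegative combination of indicators of such sets. □

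**Corollary 1.** *With independent groups, simultaneous floors never lower the expected share of hires from any intersection of the groups.*

*Proof.* Reduce to one hire, and let $g$ be the product of the relevant counts. □

### 4.4 An Optimizing Screener Can Erase the Benefit

The bound $\rho\ge p$ cannot be improved, even for Gaussian scores with a small correlation between the stages.

**Proposition 3.** *Let $(Q_i,Q_i^S,Q_i^H)$ be i.i.d. and jointly normal with standard marginals. Let $\operatorname{Corr}(Q^S,Q^H)=\theta\in(0,1)$, $\operatorname{Corr}(Q,Q^S)=\theta^S>0$ and $\operatorname{Corr}(Q,Q^H)=\theta\theta^S$, so that the interview adds no information about quality. The screener observes $Q^S$. Fix $p$, $n_s=2k$ and $n_h=1$, and let $n\to\infty$ with fixed counts. Under parity, rank-and-cut gives $\rho\to1/2$. Under either parity or a floor of $k$, the quality-maximizing screener gives $\rho\to p$.*

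The optimizing screener can shortlist its top applicant and fill the remaining seats with people whom the manager will almost surely reject. Appendix A.1 gives the proof.

### 4.5 Exact Parity

Parity is a floor combined with a cap on the number of women. The cap matters only when the list chosen under the floor has more women than required. Because women are the minority, we can bound how often this happens.

**Proposition 4.** *Assume independent genders with $p<1/2$. Under parity, for every objective $V$, every $n_s=2k$ and every $n_h$,*
$$\rho\ \ge\ p-\frac{p^2}{1-p}.$$
*If $n_s=2$, then $\rho\ge p$.*

*Proof.* Fix $\omega$, reduce to one hire $w(T)$, and order the shortlists from best to worst by $V$ and priority. Let $T^{\ge}$ be the list chosen under a floor of $k$.

If $T^{\ge}$ has exactly $k$ women, it is the first balanced list, so parity chooses it too. If it has fewer, then every list has fewer than $k$ women, and the two policies again agree.

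For a fixed $T$ and $k\le c\le2k$, let $A_c$ be the event that $T^{\ge}=T$, $w(T)\in F$ and $|T\cap F|=c$. For these values of $c$, the condition $T^{\ge}=T$ says exactly that every earlier list has fewer than $k$ women. This remains true if a woman is relabeled as a man.

Take $F\in A_{c+1}$ and relabel one of the $c$ women in $T\setminus\{w(T)\}$. The result is in $A_c$ and is $q/p$ times as likely as $F$. Each member of $A_c$ arises in at most $2k-c$ ways. Hence
$$c\,\frac qp\,Pr(A_{c+1})\le(2k-c)\,Pr(A_c),$$
and so $Pr(A_{c+1})\le(p/q)Pr(A_c)$. Summing the geometric series,
$$Pr(A_k)\ \ge\ (1-p/q)\sum_{c\ge k}Pr(A_c).$$

Now sum over $T$ and add the cases with fewer than $k$ women. The share under parity is at least $1-p/q$ times the share under the floor, which is at least $p$ by Proposition 1. The claim for $n_s=2$ is proved in Appendix A.2. □

To show that a loss can occur, we use the fact that maximizing quality can produce any preference order over shortlists. The proof is in Appendix A.3.

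**Lemma 4.** *Fix a strict order on the $n_s$-subsets of $[n]$ and $\eta\in(0,1)$. There are independent pairs $(Q_i,Q_i^H)$, with $Q_i\in[0,1]$ and no ties in $Q^H$, such that:*

*(a) $Q_1^H>\dots>Q_n^H$ with probability at least $1-\eta$;*

*(b) when the manager hires the highest $Q^H$, expected hire quality ranks the shortlists in the given order.*

We interpret the law of $(Q_i,Q_i^H)$ as applicant $i$'s resume. Genders are assigned independently of resumes, so men and women remain identically distributed.

**Proposition 5.** *Assume independent genders and $n_h=1$. For every $k\ge2$ and $p<1/2$, there is a pool in which parity with $n_s=2k$ backfires, although the screener maximizes quality and the manager hires the highest $Q^H$. For fixed $k$ and $p\to0$, the loss $p-\rho$ can be made at least $(1-1/k-o(1))p^2$.*

*Proof.* The pool contains applicants $x,y,z$, blocks $A_1,\dots,A_r$ of size $2k-3$, and blocks $B_1,\dots,B_L$ of size $2k-2$, all disjoint. The manager ranks $x$ first and $y$ second. The screener's order is:

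1. $\{x,y,z\}\cup A_i$, for $i=1,\dots,r$;
2. for $j=1,\dots,L$ in turn, first $\{x,y\}\cup B_j$ and then $\{y,z\}\cup B_j$;
3. all other lists containing $x$, followed by the remaining lists.

By Lemma 4, a quality-maximizing screener has this order in a suitable pool. The manager departs from her ranking with probability at most $\eta$, which changes $\rho$ by at most $\eta$. We let $\eta\to0$ and $L\to\infty$.

With probability tending to one, the pool has at least $k$ people of each gender, so some balanced list contains $x$. Then $x$ is hired unless the chosen list is some $\{y,z\}\cup B_j$, in which case $y$ is hired. That case requires $x$ and $z$ to differ in gender, since otherwise the preceding list would be balanced too. It changes the gender of the hire only if $x$ and $y$ also differ. Two cases remain. Put
$$\kappa=1-\frac1k,\qquad \alpha=\binom{2k-3}{k-1}p^{k-1}q^{k-2}.$$

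*Case 1: $x$ is female and $y,z$ are male.* This has probability $pq^2$. Each list in step 1 is balanced with probability $\alpha$, independently. In step 2, the first list of a pair needs $k-1$ women in $B_j$ and the second needs $k$. These events are disjoint, and their probabilities are in the ratio $q:\kappa p$. So $y$ is hired with limiting conditional probability $(1-\alpha)^r\,\kappa p/(q+\kappa p)$.

*Case 2: $x$ is male and $y,z$ are female.* This has probability $p^2q$. Each list in step 1 is balanced with probability $\alpha q/p$. The lists in step 2 need $k-1$ and $k-2$ women in $B_j$, with probabilities in the ratio $p:\kappa q$. So $y$ is hired with limiting conditional probability $(1-\alpha q/p)^r\,\kappa q/(p+\kappa q)$.

Since $x$ is female with probability $p$,
$$p-\rho\ \longrightarrow\ \kappa p^2q^2\left[\frac{(1-\alpha)^r}{q+\kappa p}-\frac{(1-\alpha q/p)^r}{p+\kappa q}\right].\tag{4.2}$$
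Because $q>p$, this is positive for large $r$. As $p\to0$, take $r=\lceil\sqrt p/\alpha\rceil$. Then $r\alpha\to0$ and $r\alpha q/p\to\infty$, so the bracket tends to $1$. □

For example, with $p=0.3$, $n_s=4$ and $r=2$, equation (4.2) gives $\rho\to0.290$. Women are 30% of the applicants, 50% of the shortlist and 29% of the hires.

**Corollary 2.** *Under independent genders, let $\Delta(p)$ be the supremum of $p-\rho$ under parity, over all pools, objectives, managers and even shortlist sizes. Then $\Delta(p)=(1+o(1))p^2$ as $p\to0$.*

*Proof.* Proposition 4 gives $\limsup\Delta(p)/p^2\le1$. Proposition 5 gives $\liminf\Delta(p)/p^2\ge1-1/k$ for every $k$. □

Appendix A.4 shows that replacing independent genders with fixed counts changes $\rho$ by at most $n_s/\sqrt{npq}$. Under fixed counts, Proposition 4 therefore holds up to this error. Proposition 5 holds for rational $p$, because its pool can be made arbitrarily large and padded so that $pn$ is an integer.

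## 5 Discussion and Conclusion

The results have three implications for firms whose hiring fits the model.

First, the wording of a constraint matters. "At least half women" carries a guarantee that survives any redesign of the screener's gender-blind objective. "Exactly half women" does not.

Second, improving the screener need not improve diversity. In Proposition 3, moving from rank-and-cut to the quality-maximizing shortlist takes the female share from one half back to $p$, while every shortlist stays balanced. Checking shortlists alone would not detect the change.

Third, Proposition 1 gives an audit that needs no model of the screener. Under a floor, the one-sided hypergeometric test of hires against the *applicant pool* is valid at every sample size. A significant shortfall of women cannot be attributed to the interaction of the floor with the optimizer. It indicates that an assumption fails, for example that the groups' scores differ in distribution or that some stage uses gender.

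### Future Work

The exact worst case for parity at a fixed $p$ remains open. At $p=0.3$ we guarantee a share of about $0.171$, and our four-seat example has $0.290$. The guarantee in Proposition 4 also weakens as $p$ approaches $1/2$.

The pools in Proposition 5 are built for the purpose. Their resumes are fixed rather than drawn i.i.d., and the quality differences between shortlists may be tiny. We do not show that parity backfires for Gaussian scores or in real hiring data. Our guarantees also do not cover a manager whose number of hires depends on the shortlist.

## Appendix

## A Proofs

### A.1 The Gaussian Model

*Proof of Proposition 3.* Write $Q_i^H=\theta Q_i^S+\sigma\varepsilon_i$ with $\sigma^2=1-\theta^2$. The assumed correlations make the standard normal $\varepsilon_i$ independent of $(Q_i,Q_i^S)$. Maximizing expected quality is therefore the same as maximizing the expected screening score of the hire.

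Let $i^*$ have the highest screening score. Standard facts on normal extremes show that the following hold with probability tending to one:

- $Q^S_{i^*}$ is positive and exceeds every other score by at least $1/\log n$;
- the $k$ lowest scores of each gender are below $-\sqrt{\log n}$;
- the range of all scores is at most $4\sqrt{\log n}$.

On this event, form a balanced list from $i^*$ and the lowest scorers of each gender. It is feasible under both policies. By the normal tail bound, someone other than $i^*$ is hired from it with probability at most $\eta_n=2k\,n^{-\theta^2/(4\sigma^2)}$. The hire's expected score therefore falls short of $Q^S_{i^*}$ by at most $4\eta_n\sqrt{\log n}$.

The optimal list does at least as well, and any hire other than $i^*$ falls short by at least $1/\log n$. So the optimal list leads to such a hire with probability at most $4\eta_n(\log n)^{3/2}\to0$. Since $i^*$ is female with probability $p$, we get $\rho\to p$.

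Under rank-and-cut, all $2k$ shortlisted scores equal $\sqrt{2\log n}+o(1)$ in probability. With probability tending to one, the manager hires the shortlisted applicant with the largest $\varepsilon_i$. That applicant is female with probability $1/2$. □

### A.2 Shortlists of Two

*Proof of the last claim of Proposition 4.* Fix $\omega$ and reduce to one hire. The screener examines pairs in order and stops at the first mixed pair.

Condition on the first $t$ pairs being rejected, and view them as edges of a graph on $[n]$. The condition says exactly that each component has a single gender. The components are then independent, and one of size $a$ is female with probability $f(a)=p^a/(p^a+q^a)$. The function $f$ is decreasing on the integers.

We show by backward induction on $t$ that the conditional probability of a female hire is at least $f(L)$, where $L$ is the largest component size. If all pairs are rejected, everyone has the same gender and the probability is $f(n)$. If the next pair lies inside a component, nothing changes. Otherwise it joins components $A$ and $B$ of sizes $a$ and $b$, where $A$ contains the member whom the manager would hire.

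If $a+b\ge L$, the induction hypothesis bounds the probability below by
$$Pr(A\text{ female},B\text{ male})+Pr(A,B\text{ agree})\,f(a+b)=Pr(A\text{ female})=f(a)\ge f(L).$$

If $a+b<L$, the probability is $f(a-b)\ge f(L)$ given that the pair is mixed. Given that it is rejected, the probability is at least $f(L)$ by induction.

At $t=0$ we have $L=1$ and $f(1)=p$. □

### A.3 Realizing an Order on Shortlists

*Proof of Lemma 4.* Let $V$ be a real function on $n_s$-sets that represents the order. For $i\in[n]$ and $z\in\mathbb R^n$, define
$$g_{i,z}(T)=\mathbf 1\{i\in T\}\prod_{j\in T\setminus\{i\}}z_j.$$
As $i$ ranges over $[n]$ and $z$ over any nonempty open box, these functions span all functions of $T$. To see this, suppose $\sum_Tc_T\,g_{i,z}(T)=0$ on the box. A polynomial that vanishes on an open set is zero, so $c_T=0$ for every $T\ni i$. This holds for every $i$.

Let $R=\binom n{n_s}$. We can therefore choose $(i_t,z^t)$ successively for $t=1,\dots,R$, so that the $g_{i_t,z^t}$ form a basis and
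$$1-\eta/n<z_j^1<\dots<z_j^R<z_j^{R+1}:=1\qquad\text{for all }j.$$
Write $V=\sum_t\gamma_t\,g_{i_t,z^t}$, and take $\delta>0$ smaller than every increment $z_j^{t+1}-z_j^t$.

Define the $Q_j^H$ independently. Put mass $z_j^1$ at $-j$. For each $t$, put mass $z_j^{t+1}-z_j^t$ at $t+j/(n+1)$, except that when $j=i_t$, a portion $\delta$ of this mass is moved to the point $t$. There are no ties, and $Pr(Q_j^H<t)=z_j^t$. With probability at least $1-\eta$ we have $Q_j^H=-j$ for all $j$, which gives (a).

Set $Q_j=1/2+\beta\gamma_t$ when $Q_j^H=t\in\{1,\dots,R\}$, and $Q_j=1/2$ otherwise. Here $\beta>0$ is small enough that $Q_j\in[0,1]$. The highest manager score in $T$ equals $t$ with probability $\delta\,g_{i_t,z^t}(T)$. The expected quality of the hire is thus $1/2+\beta\delta V(T)$, which gives (b). □

### A.4 Fixed Counts and Independent Genders

**Lemma 5.** *If $m=pn$ is an integer, then for any policy with shortlists of size $n_s$, the female shares under fixed counts and under independent genders differ by at most $n_s/\sqrt{npq}$.*

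*Proof.* Draw a uniform ordering of the applicants and an independent $M\sim\text{Binomial}(n,p)$. Let $F$ and $F'$ be the first $m$ and the first $M$ applicants. Suppose neither $T(F)$ nor $T(F')$ meets $F\triangle F'$. Then each of these lists has the same value under both assignments, so they coincide. The same people are hired, with the same genders.

Given $F$ and $M$, the set $F\triangle F'$ is a uniform subset of the men of $F$ if $M>m$, and of the women of $F$ if $M<m$. Given $F'$, it is a uniform subset of the women of $F'$ if $M>m$, and of the men of $F'$ if $M<m$. By a union bound, conditional on $M$, one of the two lists meets it with probability at most
$$n_s|M-m|\Big(\frac1m+\frac1{n-m}\Big)=\frac{n_s|M-m|}{npq}.$$
Finally, $E|M-m|\le\sqrt{npq}$. □
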